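# Optimal sample sizes for function, gradient, and Hessian in finite-sum composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many component function values, gradients, and Hessians are needed to find an $\varepsilon$-stationary point of a nonconvex finite-sum composite problem. With $N$ components having Lipschitz Hessians in dimension $n$, budgets $Q_0,Q_1,Q_2$ suffice if and only if
$$Q_2+\frac{Q_1}{n}+\frac{Q_0}{n^2}\gtrsim N\quad\text{and}\quad\Big(Q_2+Q_1+\frac{Q_0}{n}\Big)\Big(Q_2+\frac{Q_1}{n}+\frac{Q_0}{n^2}\Big)\gtrsim N^{3/2}\varepsilon^{-3}.$$
Necessity holds for all randomized algorithms with proximal access to the convex term, in every dimension above a logarithmic threshold. The same product law holds for derivatives of any fixed order, and it gives the minimal cost for any evaluation prices. In high dimension, the gradient–Hessian law persists when the convex term is the indicator of a polytope known to the algorithm.

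**Keywords:** Subsampling, Composite optimization, Oracle complexity, Lower bounds, Lazy Hessians.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where the $f_i$ are smooth and possibly nonconvex, and $h$ is proper, closed, and convex. A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\varepsilon$.

Function values, gradients, and Hessians can have very different prices. For this reason, Gonçalves [11] proposed a variant of cubic regularization [13] for (1) in which each of them has its own sample size. The analysis in [11] allows the sizes to be chosen freely, but it does not show which choices save work. This leaves open the question behind the method: how far can one kind of sample replace another, and what is the cheapest combination?

Two special cases are settled when $h\equiv0$. If all evaluations have the same price, the optimal count is $\Theta(N+N^{3/4}\varepsilon^{-3/2})$, with an analogue for higher orders. This was proved by Wu et al. [18], following [9, 15, 20]. If $N=1$, the trade-off between gradients and Hessians is known [1, 5, 19]. For finite sums with unequal prices, upper bounds were given in [4]. For composite problems with $N=1$, Doikov and Grapiglia [7] combined lazy Hessians [6] with finite differences, and obtained bounds of $\mathcal O(n^{1/2}\varepsilon^{-3/2})$ gradients or $\mathcal O(n^{3/2}\varepsilon^{-3/2})$ function values; see also [8]. Hamaguchi, Marumo, and Takeda [12] showed that constraints prevent deterministic first-order methods from exploiting higher-order smoothness in high dimension.

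Here we answer the question for (1). Apart from the cost of one initial pass, a combination of budgets suffices exactly when a certain product of them is large enough. The optimal cost is therefore proportional to a geometric mean of the prices. Function values are worth $1/n$ of a gradient each, and no more. The two bounds of [7] turn out to be optimal, although $\mathcal O(n+n^{1/3}\varepsilon^{-3/2})$ gradients suffice when $h\equiv0$ [5]. The proofs work for every order $p\ge2$, and $p=2$ is the setting of [11].

Section 2 presents the method and the main results, which are proved in Subsections 2.1–2.3. Section 3 compares the resulting costs with earlier bounds, and Section 4 concludes.

## 2 The method and its optimality

Fix an integer $p\ge2$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Tensors carry the operator norm. We assume the following.

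**(A1)** Each $f_i$ is $p$ times differentiable on $\mathbb R^n$, and $D^pf_i$ is $L$-Lipschitz.

**(A2)** $0\in\operatorname{dom}h$ and $F(0)-\inf F\le\Delta$.

For $p=2$, (A1) is equivalent to the smoothness assumption of [11]. Set
$$K:=\Delta L^{1/p}\varepsilon^{-(p+1)/p}.$$

A *call of order* $l\in\{0,\dots,p\}$ chooses $i$ and $x\in\mathbb R^n$ and returns $f_i(x),\dots,D^lf_i(x)$ exactly. An *$h$-call* returns either $h(x)$ and $\partial h(x)$, or $\operatorname{prox}_{th}(x)$ for a chosen $t>0$. Algorithms may be adaptive and randomized, they know the parameters, and their arithmetic is free. An algorithm has *budgets* $Q_0,\dots,Q_p$ if it never makes more than $Q_l$ calls of order $l$. Its *effective budgets* are
$$E_k:=\sum_{l=0}^pQ_l\min\{1,n^{l-k}\},\qquad k=1,\dots,p.\tag{2}$$
They satisfy $E_{k+1}\le E_k\le nE_{k+1}$.

**Algorithm 1.**

**S0.** Choose powers of two $R_1\ge\dots\ge R_p\ge1$. Set $b=\lceil\sqrt N\rceil$, $T=bR_1$, $m_k=T/R_k$, and $\rho=1000\Delta/(\varepsilon T)$. Set $x_0=0$, $t=0$, and initialize polynomials $P_1=\dots=P_N=0$.

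**S1.** If $m_1$ divides $t$, let $k$ be the largest index such that $m_k$ divides $t$. For each $i$, add to $P_i$ the terms of degrees $1,\dots,k$ of the Taylor expansion of $f_i-P_i$ at $x_t$. Set $w_t=0$.

Otherwise, draw a multiset $\mathcal G_t$ of $b$ independent uniform indices and set
$$w_t=w_{t-1}+\frac1b\sum_{i\in\mathcal G_t}\big[\nabla(f_i-P_i)(x_t)-\nabla(f_i-P_i)(x_{t-1})\big].$$

**S2.** Let $P=\frac1N\sum_iP_i$ and $\Phi_t=P+\langle w_t,\cdot\rangle+h$. Find $x_{t+1}$ such that $\|x_{t+1}-x_t\|\le\rho$, $\Phi_t(x_{t+1})\le\Phi_t(x_t)$, and
$$\Phi_t(x_{t+1})\le\Phi_t(x_t)-\frac{\varepsilon\rho}{16}\qquad\text{or}\qquad\operatorname{dist}(0,\partial\Phi_t(x_{t+1}))\le\frac\varepsilon2.\tag{3}$$

**S3.** Set $t:=t+1$. If $t<T$, go to S1. Otherwise, output one of $x_1,\dots,x_T$, chosen uniformly.

**Remark 1.** (i) Derivatives of order $k$ are refreshed $R_k$ times. The estimator in S1 is that of [10, 14], with the Taylor control variates of [20]. The nested schedule follows ideas of [6, 21]. (ii) A required derivative may be computed from lower-order calls by finite differences, as in [7, 8]. Function values are used for no other purpose.

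**Theorem 1.** *There is $C$ such that, if*
$$E_p\ge CN\qquad\text{and}\qquad E_1E_2\cdots E_p\ge CN^{p-1/2}K^p,\tag{4}$$
*then Algorithm 1 can be run with budgets $Q_0,\dots,Q_p$ so that, under (A1)–(A2), its output is $\varepsilon$-stationary with probability at least $9/10$. It makes $\mathcal O(T+L_1\Delta\varepsilon^{-2})$ $h$-calls, where $L_1$ bounds $\|\nabla^2f\|$ on the ball of radius $1000\Delta/\varepsilon$ about the origin.*

Our main result is that both conditions in (4) are necessary.

**Theorem 2.** *There are $c,C$ with the following property. Consider an algorithm with budgets $Q_0,\dots,Q_p$ that makes at most $Q_h$ $h$-calls, and let $n\ge C\log(2+N+K+Q_h)$. If*
$$E_p\le cN\qquad\text{or}\qquad E_1E_2\cdots E_p\le cN^{p-1/2}K^p,\tag{5}$$
*then there is an instance on $\mathbb R^n$ satisfying (A1)–(A2) on which the output is $\varepsilon$-stationary with probability at most $1/10$. If, in addition, $E_p\ge N$ and $E_1\le cNK^{p/(p+1)}$, the instance can be chosen with $h\equiv0$.*

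**Corollary 3.** *Let a call of order $l$ have price $\tau_l>0$, and put $\bar\tau_k:=\min_l\tau_l\max\{1,n^{k-l}\}$. A worst-case cost of order*
$$\bar\tau_pN+(\bar\tau_1\cdots\bar\tau_p)^{1/p}N^{1-1/(2p)}K\tag{6}$$
*suffices to find an $\varepsilon$-stationary point with probability $9/10$. Under the dimension condition of Theorem 2, it is also necessary.*

**Remark 2.** Theorem 2 allows exponentially many $h$-calls in $n$. On its instances, $L_1\Delta\varepsilon^{-2}$ is polynomially bounded in $n$, $N$, and $K$. By Theorem 1, their difficulty therefore does not come from the limit on $h$-calls.

The proof of Theorem 2 hides information in $h$. The next result shows that, for $p=2$ and large $n$, the product law does not depend on this.

**Theorem 4.** *Let $p=2$. There is $c$ with the following property. Let $Q_0$ be arbitrary, and let $Q_1\ge Q_2\ge N$ satisfy $Q_1Q_2\le cN^{3/2}K^2$. For all sufficiently large $n$, there is a polytope $\mathcal X\subset\mathbb R^n$, depending only on the parameters, for which the following holds. Every algorithm with these budgets, even one given $\mathcal X$ explicitly, succeeds with probability at most $1/10$ on some instance satisfying (A1)–(A2) in which $h$ is the indicator of $\mathcal X$.*

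### 2.1 Proof of Theorem 1

Write $B_t$ for the ball of radius $\rho$ about $x_t$.

**Lemma 5.** *Let $\Lambda=\max\{\varepsilon/\rho,\sup_{B_t}\|\nabla^2P\|\}$. Step S2 can be carried out with at most $1+2\Lambda\rho/\varepsilon$ proximal calls.*

*Proof.* Start at $y=x_t$ and compute $y^+=\operatorname{prox}_{h/\Lambda}(y-(\nabla P(y)+w_t)/\Lambda)$. By the proximal inequality and convexity of $h$, every $y'\in[y,y^+]\cap B_t$ satisfies
$$\Phi_t(y')\le\Phi_t(y)-\tfrac\Lambda2\|y^+-y\|\,\|y'-y\|.$$
If $\Lambda\|y^+-y\|\le\varepsilon/4$, return $y^+$. Otherwise, move toward $y^+$ and repeat, stopping as soon as the total path length equals $\rho/2$.

At the first kind of exit, $y^+\in B_t$ and $\operatorname{dist}(0,\partial\Phi_t(y^+))\le2\Lambda\|y^+-y\|\le\varepsilon/2$. At the second, $\Phi_t$ has decreased by at least $(\varepsilon/8)(\rho/2)$. Each complete nonterminal move has length greater than $\varepsilon/(4\Lambda)$, which gives the count. □

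**Lemma 6.** *Let $\delta=L\prod_{k=2}^p(m_k\rho)$ and $\zeta_t=\nabla(f-P)(x_t)-w_t$. After Step S1 of iteration $t$,*
$$\sup_{B_t}\|\nabla^2(f_i-P_i)\|\le\delta\quad\text{for all }i,\qquad\mathbb E\|\zeta_t\|^2\le(\delta\rho)^2.$$

*Proof.* Let $\bar x_k$ be the last iterate at which a refresh of order at least $k$ occurred. Let $S_k$ be the convex hull of $B_t$ and the iterates from $\bar x_k$ to $x_t$. Then $S_k\subset S_{k+1}$, and $S_k$ lies within distance $m_k\rho$ of $\bar x_k$.

Refreshes of lower order do not change $D^kP_i$, so $D^k(f_i-P_i)(\bar x_k)=0$. Descending induction from (A1) gives
$$\sup_{S_k}\|D^k(f_i-P_i)\|\le L\prod_{l=k}^p(m_l\rho).$$
The case $k=2$ is the first claim.

The error $\zeta_t$ vanishes at every refresh. Between refreshes it is a martingale with fewer than $m_1=b$ increments. By the first claim, each increment has second moment at most $(\delta\rho)^2/b$. □

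*Proof of Theorem 1.* Let $R_k$ be the largest power of two not exceeding $E_k/(C_0N)$, where $C_0=9p(p+1)^{p+1}$. If the constant in (4) is large, then $R_p\ge1$ and
$$\delta\rho=\frac{\varepsilon(1000K)^p}{bR_1\cdots R_p}\le\frac\varepsilon{1000}.$$

Suppose first that all derivatives are exact. On $B_t$, the gradient of $f-P-\langle w_t,\cdot\rangle$ has norm at most $\mu_t:=\|\zeta_t\|+\delta\rho$, and $\mathbb E\mu_t\le\varepsilon/500$. Hence
$$F(x_{t+1})-F(x_t)\le\Phi_t(x_{t+1})-\Phi_t(x_t)+\rho\mu_t.$$
Sum over $t$ and use (A2). At a uniformly chosen $t$, the first alternative of (3) then has probability at most $16(1/1000+1/500)=0.048$. Under the second alternative, $x_{t+1}$ is $(\varepsilon/2+\mu_t)$-stationary. Since $\mathbb P(\mu_t>\varepsilon/2)\le0.004$, the failure probability is at most $0.052$. Lemmas 5 and 6 give the bound on $h$-calls.

It remains to meet the budgets. The algorithm needs at most $9NR_k$ component derivatives of order $k$. Choose $l$ with $Q_l\min\{1,n^{l-k}\}\ge E_k/(p+1)$. If $l\ge k$, one call of order $l$ supplies such a derivative.

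If $l<k$, consider each of the at most $n^{k-l}$ multi-indices $\alpha$ with $|\alpha|=k-l$. Interpolate $D^lf_i$ on a grid of spacing $s$, with $p+1$ nodes in each variable occurring in $\alpha$, and apply $\partial^\alpha$ to the interpolant. This takes at most $(p+1)^p$ calls. It is exact when $f_i$ is a polynomial of degree $p$, so its error is at most $CLs^{p+1-k}$ in each entry.

In both cases, order $k$ uses at most $Q_l/p$ calls, so the budgets are respected. The interpolation errors change the bounds of Lemma 6 by amounts that tend to zero with $s$, uniformly over the instances. For small $s$, the failure probability stays below $1/10$. □

### 2.2 Proof of Theorem 2 and Corollary 3

We first analyze a game with random tensors, and then embed it in (1). Several ingredients have precedents. Components that exceed their average by a factor $\sqrt N$ come from [15, 18]. Successive tasks sharing one random matrix appear in [19]. Hidden descending paths go back to [2, 17], and flat gates to [3]. A concave quadratic is used in [12] to move nonconvex structure into the convex term. Standard concentration and net bounds can be found in [22].

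**The game.** Let $d=\lfloor(n-1)/(p+1)\rfloor$, and let $J_1\ge\dots\ge J_p\ge1$ be powers of two. There are $J_1$ rounds. For each $k$, divide them into $J_k$ consecutive groups of equal size, called *$k$-periods*. Draw independently:

- a standard Gaussian tensor $W_{i,\nu}\in(\mathbb R^d)^{\otimes p}$ for each $i\le N$ and each $p$-period $\nu$;
- a uniform unit vector in $\mathbb R^d$ for each $k$-period with $k<p$;
- a uniform unit vector $\kappa_j\in\mathbb R^d$, called a *key*, for each round $j$.

Let $\nu(j)$ be the $p$-period containing round $j$, and let $u_j^k$ be the vector of the $k$-period containing it. Define
$$\bar W_\nu=\frac1{\sqrt{Nd}}\sum_iW_{i,\nu},\qquad v_j=\bar W_{\nu(j)}[\,\cdot\,,u_j^1,\dots,u_j^{p-1}]\sim\mathcal N(0,I/d).$$
With probability at least $1-CNJ_1e^{-cd}$, the following bounds hold for all indices:
$$\|W_{i,\nu}\|\le C\sqrt d,\quad\|\bar W_\nu\|\le C,\quad\big|\|v_j\|^2-1\big|\le0.001,\quad\langle\kappa_j,\kappa_{j+1}\rangle\ge-0.1.\tag{7}$$

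At the start of round $j$, the player learns $u_j^{p-1},\dots,u_j^1$, in this order. A *measurement of order $l$* discloses at most $(n+1)^l$ linear functionals of one tensor $W_{i,\nu}$, all chosen by the player. At most $Q_l$ such measurements are allowed.

Let $\Pi_{i,\nu}$ be the orthogonal projector onto the span of the functionals of $W_{i,\nu}$ disclosed so far. Let $S_j^k$ be the orthogonal projector onto $(\mathbb R^d)^{\otimes k}\otimes u_j^k\otimes\dots\otimes u_j^{p-1}$, so that $S_j^p=I$. The disclosed fraction of this subspace is
$$D_j^k:=\frac1{Nd^k}\sum_i\operatorname{tr}\big(\Pi_{i,\nu(j)}S_j^k\big).$$
Round $j$ ends as soon as $D_j^1\ge1/20$. The player then receives $\kappa_j$ and the $N$ vectors $W_{i,\nu(j)}[\,\cdot\,,u_j^1,\dots,u_j^{p-1}]$, whose coordinates count as disclosed functionals.

The player may also submit up to $M$ pairs $(\xi,\xi')$ of vectors, without feedback. A pair submitted in round $j$ is a *hit* if
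$$\langle\xi,v_j\rangle>\tfrac14\|\xi\|\|v_j\|\qquad\text{or}\qquad\langle\xi',\kappa_{j'}\rangle>\tfrac14\|\xi'\|\ \text{ for some }j'\ge j.$$

**Lemma 7.** *The probability that the last round ends or a hit occurs is at most*
$$C\sum_{k=1}^p\frac{E_k}{NJ_k}+C\sum_{k=2}^p\frac{J_1}{J_kd^{k-1}}+CMJ_1e^{-cd}.\tag{8}$$

*Proof.* When the player stops, close all remaining rounds with the usual disclosures. Within a $k$-period, $D^k$ is nondecreasing. Call its value just before the last closing disclosure of that period its *final value*. Let $a_k$ be the expected average of the final values over the $k$-periods.

At the start of a $k$-period with $k<p$, the new vector $u^k$ is independent of the past. Averaging over it turns $S_j^k$ into $S_j^{k+1}/d$. So the conditional expectation of the initial value of $D^k$ is the current value of $D^{k+1}$, which is at most the final value of $D^{k+1}$.

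A measurement of order $l$ increases $D^k$ by at most
$$\frac{\min\{d^k,(n+1)^l\}}{Nd^k}\le\frac CN\min\{1,n^{l-k}\}.$$
A closing disclosure increases it by at most $d^{1-k}$, and does not enter the final value of $D^1$. Therefore
$$a_k\le a_{k+1}+\frac{CE_k}{NJ_k}+\mathbf 1_{k\ge2}\frac{J_1}{J_kd^{k-1}}.$$
This also holds for $k=p$ with $a_{p+1}=0$: charge each measurement to the tensor it concerns, whenever it is made. If the last round ends before the player stops, all final values of $D^1$ are at least $1/20$. This has probability at most $20a_1$.

Now consider a submission in round $j$. Each disclosed functional was determined by the preceding history. Hence, given the history, the tensors $W_{i,\nu}$ are independent Gaussians with covariances $I-\Pi_{i,\nu}$. We can thus write $v_j=m+w$, where $m$ is known and $w\sim\mathcal N(0,\Sigma/d)$ with
$$0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma=d(1-D_j^1)>0.95d.$$
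Except with probability $Ce^{-cd}$,
$$\|w\|^2\ge0.949,\qquad|\langle w,m\rangle|\le0.001\|m\|,\qquad|\langle w,\xi\rangle|\le0.001\|\xi\|.$$
The bounds on $\|v_j\|$ in (7) fail with probability at most $CJ_1e^{-cd}$. When they hold, $\|m\|^2\le0.052+0.002\|m\|$, so $\|m\|\le0.23$. This excludes the first kind of hit. The keys $\kappa_{j'}$ with $j'\ge j$ are independent of the history, so the second kind has probability at most $J_1e^{-cd}$. A union bound over the submissions completes the proof. □

**The instance.** We build a narrow valley with one door for each round. Passing door $j$ requires an approximation of $v_j$, and all approximate stationary points lie beyond the last door.

Write $x=(s,y_0,y)$, where $s\in\mathbb R$, $y=(y_1,\dots,y_{p-1},y_*)$, and each block $y_k$ lies in $\mathbb R^d$. Any remaining coordinates do not enter $F$. Put $r_k=1/J_k$ for $1\le k\le p$, $r_0=r_*=r_1$, and $\xi_k=y_k/r_k$.

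Divide $[0,1]$ into $J_p$ equal intervals. Their middle thirds are the *cores* of the $p$-periods. Recursively, divide the core of each $(k+1)$-period into $J_k/J_{k+1}$ equal intervals, whose middle thirds are the cores of its $k$-periods. Cores of level $k$ have length at least $cr_k$, and are at least $cr_k$ from each other and from $0$. Let $I_j$ be the closed core of round $j$, and let $I_j'$ be its middle third.

Define a curve $\gamma=(\gamma_1,\dots,\gamma_{p-1},\gamma_*)$ that vanishes for $s\le0$. On the level-$k$ core containing $I_j$, set $\gamma_k=r_ku_j^k$, and keep $\gamma_k$ constant after the last such core. The component $\gamma_*$ moves from $r_1\kappa_{j-1}$ to $r_1\kappa_j$ within $I_j'$, where $\kappa_0=0$, and is locally constant elsewhere. All transitions follow line segments, using a fixed smooth step function. Thus $\|\gamma^{(l)}\|\le Cr_1^{1-l}$ for $1\le l\le p+1$.

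We use the following smooth scalar functions. Each is fixed, or is a fixed profile rescaled to the stated interval.

- $\beta_\nu\in[0,1]$ equals $1$ on the core of period $\nu$ and is supported inside $((\nu-1)r_p,\nu r_p)$.
- $b_j\in[0,1]$ equals $1$ near $I_j'$ and is supported in $I_j$.
- $\omega\in[0,1]$ equals $1$ on $[0,4p]$ and $0$ on $[5p,\infty)$.
- $\psi$ is nonincreasing, equals $1$ on $(-\infty,\frac13]$, and equals $0$ on $[\frac23,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $[0,\frac1{10}]$, and equals $0$ on $[1,\infty)$. Moreover, $\chi'\le-1$ wherever $\chi\in[\frac14,\frac34]$.
- $\sigma$ is constant near $0$, $0\le\sigma'\le1$, and $\sigma(t)=t$ for $t\ge1$. In particular, $\sigma(t)\ge t$.
- $U\ge0$ and $|U'|\le1$, with $U'=-1$ on $(-\infty,-1]$ and $U'=1$ on $[0,\infty)$.
- $V\ge1$ and $0\le V'\le2$, with $V'=2$ on $[-1,1]$ and $V'=0$ outside $[-2,2]$.

Let $B$ and $a$ be large constants, chosen in this order, and put $\varrho=r_1/a$. Define
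$$z_j(\xi_0)=\frac{\langle v_j,\xi_0\rangle}{\|v_j\|\,\sigma(\|\xi_0\|)},\qquad\pi(s,\xi_0)=1-\sum_jb_j(s)\psi(z_j(\xi_0)),$$
$$\varphi_i(x)=-r_1\sqrt{N/d}\;\omega\big(J_p\|(y_0,y)\|\big)\sum_\nu\beta_\nu(s)W_{i,\nu}[\xi_0,\xi_1,\dots,\xi_{p-1}],$$
$$g(x)=a^2U(s)+a\sqrt{\varrho^2+\|y\|^2}+B\sum_kr_k(\|\xi_k\|-2)_+^{p+1}-a^2V(s)\,\chi\Big(\frac{\|y-\gamma(s)\|}{\varrho}\Big)\pi(s,\xi_0).$$
The sum in $g$ runs over all blocks and is called the *penalty*. The last term of $g$ is the *valley term*. If $J_p=1$, we replace $\omega$ and $\beta_1$ by $1$. Set $\varphi=\frac1N\sum_i\varphi_i$ and $F=\varphi+g$.

**Lemma 8.** *Suppose that (7) holds. Then:*

*(i) $F(0)-\inf F\le C$ and $\nabla^2g\succeq-CJ_1^2I$.*

*(ii) $D^pg$ is $CJ_1^{p+1}$-Lipschitz, and $D^p\varphi_i$ is $C\sqrt NJ_1\cdots J_p$-Lipschitz. If $J_p=1$, then $D^p\varphi_i$ is constant.*

*(iii) If $\|\nabla F(x)\|\le1/10$, then $s>1$ and $\|y-\gamma(s)\|\le\varrho$.*

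*Proof.* Put $R=\max\{1,\max_k\|\xi_k\|\}$. By (7),
$$|\varphi|\le Cr_1R^p,\qquad\|\nabla\varphi\|\le CR^p,\tag{9}$$
with constants independent of $a$ and $B$. The penalty is at least $Br_1(R-2)_+^{p+1}$, which gives the bound on the gap.

The derivatives of $z_j$ are bounded independently of $d$. Hence the valley term has $l$th derivative of norm $\mathcal O(r_1^{-l})$ for $l\le p+1$. The square-root term and the penalty are convex, and their $p$th derivatives are $\mathcal O(r_1^{-p})$-Lipschitz. This proves the claims about $g$.

Without its cutoffs, each summand of $\varphi_i$ is a $p$-linear form in $y_0,\dots,y_{p-1}$ of norm at most $C\sqrt NJ_1\cdots J_{p-1}$. The cutoffs vary at scale $r_p$ and restrict these blocks to norm $\mathcal O(r_p)$. The summands have disjoint supports. The product rule now gives the rest of (ii).

We prove (iii) in three steps. The implied constants below do not depend on $a$.

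*Step 1: the blocks are bounded.* Suppose $R>3$, and take the radial derivative in a block attaining $R$. The valley term contributes zero: it vanishes nearby if the block belongs to $y$, and it is radially constant if the block is $y_0$. The square-root term contributes a nonnegative amount. By (9), the derivative is at least $B(R-2)^p-CR^p>1$, a contradiction. Hence $R\le3$, $\omega=1$ near $x$, and $\|\nabla\varphi(x)\|=\mathcal O(1)$.

*Step 2: near $x$, the factor $\pi$ may be replaced by $1$.* This is clear unless $s\in I_j$ for some $j$ and $\|y-\gamma(s)\|\le\varrho$. In that case, $\nabla_{y_0}\varphi=-v_j+\mathcal O(1/a)$. Therefore
$$\|\mu\xi_0-\lambda\nabla z_j-v_j\|\le1/5$$
for some $\lambda,\mu\ge0$, where $\mu=0$ if $\|\xi_0\|\le2$.

Since $t\sigma'(t)\le\sigma(t)$, we have $\langle\nabla z_j,v_j\rangle\ge0$. Taking the inner product with $v_j$ gives $\mu\langle\xi_0,v_j\rangle>0$. So $\|\xi_0\|>2$, and the angle $\alpha$ between $\xi_0$ and $v_j$ is acute. Now $\nabla z_j$ is a positive multiple of the projection of $v_j$ onto $\xi_0^\perp$. Projecting onto $\xi_0^\perp$ gives $\|v_j\|\sin\alpha\le1/5$. Thus $z_j=\cos\alpha>2/3$, and $\pi=1$ near $x$.

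*Step 3: $x$ lies at the end of the valley.* Let $\eta=a^2V|\chi'|/\varrho$ be the norm of the $y$-gradient of the valley term. If $\eta\ne0$, the penalty on $y$ is inactive, and stationarity in $y$ gives $\eta\le a+\mathcal O(1)\le2a$. In all cases, then, $|\chi'|<1$, so $\chi\notin[\frac14,\frac34]$. Moreover,
$$\partial_sF=a^2\big(U'(s)-V'(s)\chi\big)+\mathcal O(a).$$
If $\chi>3/4$, the bracket is at most $-1/2$ for $s\le1$. Hence $s>1$, as claimed.

If $\chi<1/4$, the bracket is at least $1/2$ for $s\ge0$. Hence $s<0$, $\gamma(s)=0$, and $\|y\|\ge\varrho/10$. In the direction $y/\|y\|$, the square-root term has derivative at least $a/11$, while the penalty and the valley term have nonnegative derivatives. For large $a$, this contradicts stationarity. □

Define $g_j$ from $g$ by replacing $\psi(z_j)$ with $1$ and deleting the valley term for $s\ge\min I_j'$. Since $b_j=1$ near $I_j'$, this function has the same regularity as $g$, and $\nabla^2g_j\succeq-CJ_1^2I$.

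**Lemma 9.** *The player knows $g_j$ in round $j$. If (7) holds and $(\xi_0,\xi_*)$ is not a hit in round $j$, then $g=g_j$ near $x$ and $\|\nabla F(x)\|>1/10$.*

*Proof.* The function $g_j$ involves only $v_1,\dots,v_{j-1}$ and the restriction of $\gamma$ to $s\le\min I_j'$. These are known in round $j$.

Without a hit, $z_j\le1/4$, so $\psi(z_j)=1$ nearby. This gives local equality when $s\le\max I_j'$.

If $s>\max I_j'$, then $q=\gamma_*(s)/r_1$ is a convex combination of at most two consecutive keys with indices at least $j$. By (7), $\|q\|\ge2/3$. If $\|y-\gamma(s)\|\le\varrho$, then $\|\xi_*-q\|\le0.1$, so
$$\langle\xi_*,q\rangle\ge\|\xi_*\|(\|\xi_*\|-0.1)>\|\xi_*\|/4.$$
This would be a hit. Hence $\|y-\gamma(s)\|>\varrho$, and both valley terms vanish near $x$. The last claim now follows from Lemma 8(iii). □

*Proof of Theorem 2.* Let $A$ be a large constant. Choose the smallest powers of two satisfying
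$$J_k\ge\max\{1,A^2E_k/N\}\quad(k\ge2),\qquad J_1\ge\max\{J_2,AE_1/N\}.$$
For $n\ge A$, the inequalities $E_k\le nE_{k+1}$ give $J_1/J_k\le2n^{k-1}/A$ for $k\ge2$. The two sums in (8) are therefore $\mathcal O(1/A)$.

Put $M=1+Q_h+\sum_lQ_l$. By (5), $E_p\le N\max\{1,K\}$, so $M$ and $J_1$ are polynomially bounded in $n,N,K,Q_h$. Choose $A$, and then the constant in the dimension condition, so that (8) is at most $1/20$ and (7) has probability at least $1/2$.

Take $\Lambda=CJ_1^2$ large enough that $h$ and all $h_j$ below are convex, and set
$$f_i=\varphi_i-\tfrac\Lambda2\|x\|^2,\qquad h=g+\tfrac\Lambda2\|x\|^2,\qquad h_j=g_j+\tfrac\Lambda2\|x\|^2.$$
The player simulates the algorithm as follows. A call of order $l$ involves at most one tensor and at most $(n+1)^l$ linear functionals of it, so it is one measurement. An $h$-call in round $j$ is answered using $h_j$. The player submits the pair $(\xi_0,\xi_*)$ of the query point or, for a proximal call, of the returned point. The pair of the output is also submitted.

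Suppose that (7) holds, no hit occurs, and the last round does not end. By Lemma 9, all values and subgradients are those of $h$. So are all proximal points, because a local minimizer of the convex proximal objective is its global minimizer. The simulation is then the true run, and its output is not $1/10$-stationary. By Lemma 7 and averaging, some instance satisfying (7) has success probability at most $1/10$.

This instance has gap at most $C$, tolerance $1/10$, and some Lipschitz constant $L_*$. The quantity $K$ is invariant under rescaling of $x$ and of the objective. Hence the instance can be rescaled to the given $(L,\Delta,\varepsilon)$ whenever $CL_*\le K^p$.

If $E_p\le N/A^2$, then $J_p=1$ and $L_*=0$. Otherwise, for $c\le A^{-2}$, the second alternative of (5) holds, and $J_k\le2A^2E_k/N$ for all $k$. Thus
$$L_*\le C\sqrt NJ_1\cdots J_p\le CN^{1/2-p}E_1\cdots E_p,$$
which is small enough when $c$ is small.

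For the last assertion, take $f_i=\varphi_i+g$ and $h=0$. The player now submits the pair of every query point and answers with $g_j$ in place of $g$. The constant $L_*$ increases by at most $CJ_1^{p+1}\le C(E_1/N)^{p+1}\le Cc^{p+1}K^p$, so the same argument applies. □

*Proof of Corollary 3.* An algorithm of cost at most $\mathcal C$ has $Q_l\le\mathcal C/\tau_l$, and hence $E_k\le(p+1)\mathcal C/\bar\tau_k$. If $\mathcal C$ is a small multiple of (6), one of the alternatives in (5) holds. Conversely, let $\mathcal C$ be a large multiple of (6), and set $Q_l=\lfloor\mathcal C/((p+1)\tau_l)\rfloor$. Since $\mathcal C/\bar\tau_k$ is large for every $k$, we get $E_k\ge c\,\mathcal C/\bar\tau_k$, and (4) holds. □

### 2.3 Proof of Theorem 4

All hidden information must now lie in the $f_i$. We plant rank-one matrices that are too weak to be found by matrix–vector products, but that dominate the noise on the feasible set. The change of measure below is in the spirit of [16]. Throughout, the budgets are fixed and $d\to\infty$.

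Set $\lambda=1/10$, $\eta=1/200$, $\theta=(\eta\lambda)^2/8$, and $M=1+Q_0+Q_1+Q_2$. For large $d$, there is a set $\mathcal U$ of $\lceil e^{\theta d}\rceil$ unit vectors in $\mathbb R^d$ with two properties:

(a) all inner products between its elements are at least $-\eta$;

(b) for every subspace $Y$ with $\dim Y\le M$, the fraction of $u\in\mathcal U$ with $\|\Pi_Yu\|^2\ge\theta$ is at most $e^{-\theta d/4}$.

Indeed, draw the vectors uniformly and independently. A union bound gives (a). Each set $\{u:\|\Pi_Yu\|^2\ge\theta\}$ has spherical measure at most $e^{-\theta d/3}$. These sets form a class of VC dimension at most $d^2+1$. The expected uniform deviation of their empirical frequencies is therefore $\mathcal O(de^{-\theta d/2})$ [22], which gives (b).

Let $J_k$ be the smallest power of two exceeding $4Q_k/(\theta N)$, and let $r_k=1/J_k$, for $k=1,2$. Take blocks $x_1,\dots,x_T\in\mathbb R^d$, grouped into $J_2$ consecutive *epochs*. In each epoch, the scales $\rho_t$ of the blocks are $r_1$, repeated $J_1/J_2$ times, followed by $2r_1,4r_1,\dots,r_2$. The last list is empty if $r_1=r_2$. Thus $\sum_t\rho_t\le3$ and $\rho_{t+1}\le2\rho_t$. Define
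$$\mathcal X=\prod_t\rho_t\operatorname{conv}(\{0\}\cup\mathcal U),\qquad\xi_t=x_t/\rho_t,$$
with any remaining coordinates fixed at zero.

Fix $u_0\in\mathcal U$ and put $\xi_0=u_0$. Draw $u_1,\dots,u_T$ independently and uniformly from $\mathcal U$, and write $z_t=\langle u_t,\xi_t\rangle$. With independent standard Gaussian matrices $G_{i,t}$, let
$$W_{i,t}=G_{i,t}+\lambda\sqrt{d/N}\,u_tu_{t-1}^\top.$$
Let $t_\nu$ be the index preceding epoch $\nu$. Let $x^{(\nu)}$ consist of the blocks of that epoch and, if $\nu>1$, block $t_\nu$. Take $\omega$ as in Subsection 2.2, and a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Define
$$f_i(x)=-\sum_\nu\Psi(z_{t_\nu})\,\omega\big(J_2\|x^{(\nu)}\|\big)\sum_{t\in\text{epoch }\nu}\rho_t\Big(\lambda+\sqrt{N/d}\;\xi_t^\top W_{i,t}\xi_{t-1}\Big).$$

**Lemma 10.** *With probability tending to one, the Hessians of the $f_i$ are $C\sqrt NJ_1J_2$-Lipschitz, $|f|\le C$ on $\mathcal X$, and every $(\lambda/20)$-stationary point has $z_T\ge3/4$.*

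*Proof.* Put $\bar G_t=(Nd)^{-1/2}\sum_iG_{i,t}$. With probability tending to one, $\|W_{i,t}\|\le4\sqrt d$ and $|u^\top\bar G_tu'|\le\eta\lambda$ for all $i,t$ and all $u,u'\in\mathcal U$.

In each epoch, the inner sum is a quadratic. Its Hessian is $\mathcal O(\sqrt NJ_1)$, its gradient at zero is $\mathcal O(\sqrt N)$, and its value at zero is $\mathcal O(r_2)$. It is multiplied by a cutoff of scale $r_2$, and each block occurs in at most two such products. This gives the Lipschitz bound.

On $\mathcal X$ we have $\omega=1$ and $z_t\in[-\eta,1]$. The average over $i$ of the bracket is
$$\lambda+\lambda z_tz_{t-1}+\xi_t^\top\bar G_t\xi_{t-1}\in(0,3\lambda).$$
This bounds $|f|$.

Suppose that $t$ is the first index with $z_t<3/4$. Move block $t$ in the feasible direction $\rho_t(u_t-\xi_t)$, whose length is at most $2\rho_t$. Term $t$ contributes at most $-\rho_t\lambda(3/16-2\eta)$ to the directional derivative. Term $t+1$ contributes at most $8\eta\lambda\rho_t$, and differentiating $\Psi$ gives a nonpositive amount. The total is at most $-\rho_t\lambda/8$. So the stationarity residual is at least $\lambda/16$. □

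*Proof of Theorem 4.* We simulate the algorithm in stages $j=1,\dots,T$. In stage $j$, all $u_t$ and $W_{i,t}$ with $t<j$ are known. Replies are computed with all epochs after that of block $j$ omitted. To compute them, a call to component $i$ discloses the following, for $t$ in the current epoch:

- a Hessian call discloses all $W_{i,t}$;
- a gradient call discloses $W_{i,j}$, together with $W_{i,t}\xi_{t-1}$ and $W_{i,t}^\top\xi_t$ for $t>j$;
- a value call discloses $\xi_t^\top W_{i,t}\xi_{t-1}$ for $t\ge j$.

Stage $j$ ends once $W_{i,j}$ has been fully disclosed for at least $\theta N$ indices $i$.

The last stage never ends. Indeed, fewer than $J_2/2$ epochs contain $\theta N/2$ or more Hessian calls. In every other epoch, each stage needs more than $\theta N/2$ gradient calls. Finishing would thus take more than $\theta NJ_1/4>Q_1$ gradient calls.

Let $Y_t$ be the span of the $t$th blocks of all points queried so far, including the current query. Treat the output as a last query. Before answering a query in stage $j$, *abort* if $\|\Pi_{Y_t}u_t\|^2\ge\theta$ for some $t\ge j$.

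Without an abort, the omitted epochs vanish near each query: wherever their cutoff is nonzero, $\|\xi_{t_\nu}\|\le10$, and $10\sqrt\theta<1/2$. The simulation is then the true run. A stationary output would cause an abort, by Lemma 10. It remains to show that an abort is unlikely.

Let $A_t$ be the event that index $t$ causes the abort. Let $\mathbb P_0$ be the law obtained by deleting the rank-one terms from all $W_{i,t}$ and $W_{i,t+1}$. Under $\mathbb P_0$, if aborts are ignored, the queries made in stages up to $t$ are independent of $u_t$. Property (b) gives $\mathbb P_0(A_t)\le e^{-\theta d/4}$.

Condition on all the $u$'s and on the algorithm's random seed, and orthonormalize the disclosed functionals in order. The likelihood ratio of the true transcript against $\mathbb P_0$ is $\exp(Z-q/2)$. Here $Z$ is a $\mathbb P_0$-martingale with conditionally Gaussian increments and accumulated variance
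$$q=\frac{\lambda^2d}N\sum_i\sum_{t'\in\{t,t+1\}}\big\|\Pi_{i,t'}(u_{t'}\otimes u_{t'-1})\big\|^2.$$
As before, $\Pi_{i,t'}$ projects onto the disclosed functionals of $W_{i,t'}$. The term $t'=T+1$ is omitted.

On $A_t$, the abort occurs in an unfinished stage $j\le t$. For each $t'$, fewer than $\theta N$ of the matrices $W_{i,t'}$ are then fully disclosed. For the others, the disclosed functionals lie in $Y\otimes\mathbb R^d+\mathbb R^d\otimes Y'$. Here $Y$ is spanned by block $t'$ of the answered queries, and $Y'$ by block $t'-1$ of those answered in stages before $t'$. Both spaces passed the abort test, so each of these squared norms is at most $2\theta$. Hence $q\le6\lambda^2\theta d$ on $A_t$.

Since $\exp(2Z-2q)$ is a $\mathbb P_0$-martingale of mean one, the Cauchy–Schwarz inequality gives
$$\mathbb P(A_t)\le e^{3\lambda^2\theta d}\,\mathbb P_0(A_t)^{1/2}\le e^{(0.03-0.125)\theta d}\longrightarrow0.$$
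Sum over $t$ and average over the instances satisfying Lemma 10. Finally,
$$\sqrt NJ_1J_2\le CQ_1Q_2/N^{3/2}\le CcK^2,$$
so we may rescale as in the proof of Theorem 2. The scaling depends only on $\Delta$ and $\varepsilon$. □

## 3 Comparison of costs

Let $p=2$. Then $\bar\tau_1=\min\{n\tau_0,\tau_1,\tau_2\}$ and $\bar\tau_2=\min\{n^2\tau_0,n\tau_1,\tau_2\}$, and the optimal cost is
$$\Theta\Big(\bar\tau_2N+\sqrt{\bar\tau_1\bar\tau_2}\;N^{3/4}\Delta\sqrt L\,\varepsilon^{-3/2}\Big).$$
When the second term dominates, Algorithm 1 attains this cost by spending comparable amounts on gradients and on Hessians. On average, an iteration uses $\Theta(\sqrt N)$ component gradients and $\Theta(\sqrt N\,\bar\tau_1/\bar\tau_2)$ component Hessians. Function values lower the order of the cost only if they are more than $n$ times cheaper than gradients.

| Evaluations | Earlier upper bound | Optimal for (1) |
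|---|---|---|
| All at the same price | $N^{3/4}$ [18, 20], for $h\equiv0$ | $N^{3/4}$ |
| A Hessian costs $\tau\in[1,n]$ gradients | $(N\tau)^{5/6}$ [4] or $N\tau^{1/3}$ [5], for $h\equiv0$ | $N^{3/4}\tau^{1/2}$ |
| No Hessians | $Nn^{1/2}$ [7] | $N^{3/4}n^{1/2}$ |
| Function values only | $Nn^{3/2}$ [7] | $N^{3/4}n^{3/2}$ |

**Table 1.** Coefficient of $K$ in the cost. Methods designed for a single function are applied to the full sum.

For $\tau\gg N^{3/2}$ and large $K$, the bound $N\tau^{1/3}$ lies below the optimal value for (1). A convex term therefore makes the problem strictly harder, and the last assertion of Theorem 2 cannot hold without some restriction on $E_1$.

## 4 Conclusion

We characterized, up to constants, the combinations of sample budgets that suffice for nonconvex finite-sum composite optimization. Beyond one initial pass, only the product of the effective budgets (2) matters, and Algorithm 1 attains the optimal cost for every choice of prices.

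Two questions are not settled here. For $h\equiv0$, our lower bound covers only the range $E_1\le cNK^{p/(p+1)}$. For an explicitly known $h$ outside that range, it is proved only for $p=2$ and large $n$.
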